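# Deep Neural Cryptography at Infinite Precision: Encrypting Real Numbers and Securing Smooth Gated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerault, Hambitzer, Ronen and Shamir showed how a ReLU network can safely process secret bits when the attacker feeds it real numbers. Their method needs binary data, and an activation function which is exactly flat on an interval. In this paper we treat real data and smooth activations.

Assuming a pseudorandom function in NC¹, we construct a ReLU network with polynomially many neurons which maps a binary key to one real number that looks uniformly random at every polynomial precision. This gives chosen plaintext secure encryption of vectors in $[0,1]^n$ with exact decryption. The weights are public rationals of slightly superpolynomial length. This is unavoidable: we break every such scheme whose weights have polynomial length.

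If the pseudorandom function also resists attackers with unit-cost exact real arithmetic, then so does our scheme. Under this stronger assumption, we also give every efficient keyed functionality an exactly correct implementation as a SwiGLU or GeGLU network, whose answers to real queries can be simulated from binary queries. The simulation is computational, and in general it cannot be statistical. Both constructions are feasibility results.

**Keywords:** Deep neural cryptography, analog encryption, pseudorandom polynomials, lattice reduction, secure implementation.

## 1 Introduction

A deep neural network (DNN) computes with real numbers, whereas a cryptosystem is designed for bits. Gerault, Hambitzer, Ronen and Shamir [13] showed that this mismatch is dangerous, since natural DNN implementations of AES surrender their keys to real-valued queries. They then gave a transformation which secures any ReLU implementation by making it ignore the analog part of its input. This leaves two basic questions open. Can a network protect the analog values themselves, such as its activations or gradients? And can it protect even its bits when its activation function is analytic, so that nothing is ever exactly ignored?

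To see the difficulty, suppose that a network has to encrypt one number $x\in[0,1]$ so that a second network recovers exactly $x$. Digitizing $x$ is not allowed, since it loses the low order digits. Adding a pad which consists of $L$ output bits of AES preserves these digits, but exposes all of them beyond position $L$. Increasing $L$ increases the network, and the attacker can always look further than the designer did. Smooth networks have the same problem in another form: their errors depend on the key, and however small these errors are, the attacker of [13] sees them.

**One Number With Many Random Digits.** In both cases we need a small network whose output contains many more pseudorandom digits than the network has neurons. It cannot produce them one at a time, so they must come from the arithmetic of the real numbers. Classical candidates of this kind, such as algebraic numbers, are broken by lattice reduction [14]. We give a construction whose security follows from an ordinary Boolean assumption.

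We consider *digit attackers*, who read any polynomial number of digits, and *exact attackers*, who perform unit-cost real arithmetic and comparisons. Our *standard assumption* is that some pseudorandom function (PRF) has polynomial size branching programs, as any PRF in NC¹ does. Our *exact assumption* is that such a PRF also resists exact attackers.

**Contributions.** We prove the following results:

1. An unconditional polynomial time attack on every scheme which encrypts reals under a binary key, has ciphertexts of at most exponential magnitude, and decrypts exactly with a ReLU network of polynomial description length. Adding real numbers to the key does not help until there are as many as in the plaintext (see section 4).
2. Under the standard assumption, for every constant $m$, a keyed polynomial with $\lambda^m$ coefficients which hides any added polynomial of the same degrees with 0/1 coefficients. Its circuit size is $\lambda^{O(1)}$, with an exponent independent of $m$ (see section 5).
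3. ReLU networks with polynomially many neurons and slightly superpolynomial weight length which generate pseudorandom reals, and which encrypt vectors in $[0,1]^n$ with exact decryption. They resist digit attackers under the standard assumption, and exact attackers under the exact assumption (see sections 6 and 7).
4. Under the exact assumption, a correct and secure implementation of every efficient keyed functionality as a smooth gated network (see section 8).

## 2 Related Work

**Cryptography in Neural Networks.** Our starting point is [13], which simulates real queries to a protected ReLU network perfectly from binary queries. Similar masking gadgets appear in hardness proofs for learning [11, 9]. All of them use the flat part of the ReLU. Kim and Lee [15] attacked the protected implementation of [13] in floating point arithmetic. Like [13], we work over the reals.

**Encryption Over Infinite Domains.** A real plaintext can be hidden perfectly with a fresh real key [10], as in Shannon's one time pad [20]. Woodruff and van Dijk [23] ruled out key agreement when the parties sample reals and the attacker may perform any finite number of field operations. Applebaum, Avron and Brzuska [3] built encryption which uses a finite field as a black box, assuming that noisy linear codes over that field are pseudorandom. Our keys are binary, and our assumptions concern a Boolean function.

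**Lattice Attacks.** Kannan, Lenstra and Lovász [14] showed that the digits of algebraic numbers of small degree and height are predictable. Our attack is in the same spirit, and its analysis follows that of low density subset sum [16, 12].

**Algebraic Pseudorandomness.** Aaronson and Drucker [1] asked for pseudorandom polynomials with small arithmetic circuits. Trapdoored matrices [22] give bilinear forms with a nearly quadratic gap between the number of coefficients and the circuit size. Section 5 obtains any polynomial gap, for few variables and high degree. It does not address polynomials in many variables.

Several of our ingredients are standard: flooding a small integer by a large random one, Kronecker substitution, counting sign changes in algebraic computations [6], and randomizing a low degree extension [2]. We know of no earlier source for the block decomposition in section 5.

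## 3 Preliminaries

### 3.1 Basic Definitions and Notations

The words *polynomial* and *negligible* refer to the security parameter $\lambda$, which we take to be sufficiently large. Logarithms are binary.

**Definition 1 (ReLU Network).** *A ReLU network is an acyclic network in which each neuron computes an affine function of earlier values, possibly followed by* $\mathrm{ReLU}(v)=\max(0,v)$. *Its size is the number of neurons and weights, regardless of the number of digits in a weight.*

We regard a bias as a weight on a constant input 1.

**Definition 2 (Gated Network).** *A gated network has affine units and units $\sigma(a)\cdot b$, where $a,b$ are affine functions of earlier values. Here $\sigma$ is either* $\mathrm{SiLU}(a)=a/(1+e^{-a})$ *or* $\mathrm{GELU}(a)=a\Pr[\mathcal N(0,1)\le a]$.

These are the SwiGLU and GeGLU units [21] used in many language models. A gated network computes a real analytic function.

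Both choices satisfy $\sigma(a)-\sigma(-a)=a$, and hence $ab=\sigma(a)b-\sigma(-a)b$. A gated network can therefore evaluate any *arithmetic circuit*, by which we mean a circuit with $+,-,\times$ and real constants. A ReLU network cannot multiply two signals, but it can multiply a signal $|v|\le C$ by a bit $\beta$:

$$\beta v=\mathrm{ReLU}(v-C(1-\beta))-\mathrm{ReLU}(-v-C(1-\beta)).\tag{1}$$

Both kinds of networks evaluate Boolean circuits exactly on binary inputs.

### 3.2 The Threat Model

As in [13], keys are binary inputs which the attacker can neither see nor change. The same holds for random coins. Attackers are nonuniform and of polynomial size, and they are chosen after the network.

**Definition 3 (Digit Attacker).** *A digit attacker is a Boolean circuit with a polynomial precision $T$ of its choice. It receives $\lfloor 2^Tv\rfloor$ in place of each real $v$, and the reals it submits are multiples of $2^{-T}$.*

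**Definition 4 (Exact Attacker).** *An exact attacker is a circuit with real wires, arbitrary real constants, gates $+,-,\times,/$ (with $v/0=0$), and gates which test whether $v>0$. It sends and receives exact reals, and outputs the result of a test.*

This is a nonuniform version of the model of [7], and unit-cost arithmetic is also used in work on model extraction [8]. There is no floor gate, since with one even factoring is easy [19]. We use digit attackers only on reals of magnitude $2^{\mathrm{poly}(\lambda)}$. An exact attacker can then imitate them by binary search.

An encryption scheme is *CPA secure* if an attacker who repeatedly submits pairs $x^0,x^1\in[0,1]^n$ cannot tell whether it always receives an encryption of $x^0$ or always of $x^1$. Its *advantage*, which must be negligible, is the difference between its acceptance probabilities in the two cases.

### 3.3 The Assumptions

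Let $F_k:\{0,1\}^\kappa\to\{0,1\}$ have a uniformly random key $k$ of $\mathrm{poly}(\kappa)$ bits. We require it to have a branching program

$$F_k(s)=e_1^{\top}A_\ell(k,s_{\pi(\ell)})\cdots A_1(k,s_{\pi(1)})\,e_1.\tag{2}$$

The $A_i$ are 0/1 matrices with exactly one 1 in each column, computable from $k$ in polynomial time. The length $\ell$, the width and the reading order $\pi$ depend only on $\kappa$.

**Assumption 1 (Standard).** *Some such $F$ is pseudorandom against polynomial size Boolean circuits.*

**Assumption 2 (Exact).** *Some such $F$ is pseudorandom against exact attackers who make binary queries.*

By Barrington's theorem [5], a logarithmic depth circuit has a program (2) of polynomial length. Assumption 1 thus follows from any PRF in NC¹, even with key preprocessing. Such PRFs are known from the decisional Diffie–Hellman assumption [18] and from Ring-LWE with a large modulus [4]. Assumption 2 implies Assumption 1, and the converse is not known.

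## 4 Attacking the Natural Solutions

### 4.1 Attack Overview

Once we fix which ReLUs are active, a decryption network is an affine map. The attacker does not know this map, and it may change with every ciphertext. However, if the weights are short then so are its coefficients. The plaintext and the ciphertext then satisfy a short integer relation, which lattice reduction detects. The strength of the digital cryptography inside the network plays no role.

### 4.2 Attack on ReLU Encryption

**Theorem 1 (Generic Attack).** *Consider a scheme which encrypts vectors in $[0,1]^n$, in an arbitrary way, into polynomially many reals of magnitude $2^{\mathrm{poly}(\lambda)}$. Suppose that a polynomial size ReLU network decrypts each plaintext exactly with probability at least $1-\delta$, and that one of the following holds:*

*(a) Its weights, which may be secret, are rationals of polynomial total length, and the key consists of bits and $r<n$ reals.*

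*(b) It has constant depth, its weights are public reals of magnitude $2^{\mathrm{poly}(\lambda)}$, and the key consists of bits.*

*Then a digit attacker has advantage at least $1-\delta-2^{-\lambda}$, using one ciphertext.*

*Proof.* Suppose that a ciphertext $c$ decrypts to $x$. Each $x_j$ is a sum, over the paths whose ReLUs are all active, of the input at the start of the path times the product of its weights. We first construct a list $z$ of polynomially many reals, depending only on $c$ and public data, such that

$$\langle a,(x,z)\rangle=0\tag{3}$$

for an integer vector $a$ whose first $n$ entries are not all zero. We call such a vector *useful*. Its entries will be bounded by a known $H=2^{\mathrm{poly}(\lambda)}$.

In case (a), take $z=(1,c)$. Let $B$ bound the total length of the weights, and let $q\le2^B$ be the product of their denominators. There are at most $2^B$ paths, so

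$$qx_j=\langle\alpha_j,z\rangle+\langle\beta_j,\xi\rangle,$$

where $\xi\in\mathbb R^r$ is the real part of the key and $\alpha_j,\beta_j$ have integer entries of magnitude at most $4^B$. Since $r<n$, Cramer's rule gives a nontrivial integer dependency among the $\beta_j$, with coefficients of magnitude at most $r!\,4^{Br}$. Applying it to these equations eliminates $\xi$ and gives (3).

In case (b) there are only polynomially many paths. For each one, put in $z$ the product of its weights, multiplied by its input if that input is an entry of $c$. Then $x_1$ is the sum of a subset of $z$.

Let $t$ be the length of $(x,z)$, and set $Y=2^{t+1}tH$ and $L=\lceil(t+1)\log(2Y+1)\rceil+\lambda$. The attacker submits independent $x^0,x^1$ whose entries are uniform multiples of $2^{-L}$ in $[0,1)$. It forms an integer vector $W$ consisting of $2^Lx^0$ followed by approximations of $2^Lz$ with error at most 1. It then runs the polynomial time LLL algorithm on the lattice

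$$\{(a,\langle a,W\rangle):a\in\mathbb Z^t\},$$

and accepts if the reduced basis contains a useful vector of norm at most $Y$.

Suppose that $c$ decrypts to $x^0$. By (3) the lattice contains a useful vector $v$ of norm at most $2tH$. A reduced basis $b_1,\dots,b_t$ with Gram–Schmidt vectors $b_j^*$ satisfies $\|b_i\|\le2^{(j-1)/2}\|b_j^*\|$ for $i\le j$ [17]. Let $b_j$ be the last basis vector used by $v$. Then $\|b_j^*\|\le\|v\|$, so $b_1,\dots,b_j$ all have norm at most $Y$. One of them is useful because $v$ is, and the attacker accepts.

If $c$ encrypts $x^1$, then $x^0$ is independent of $z$. Each fixed useful $a$ satisfies $|\langle a,W\rangle|\le Y$ with probability at most $(2Y+1)2^{-L}$. By a union bound over at most $(2Y+1)^t$ vectors, the attacker accepts with probability at most $2^{-\lambda}$. ∎

Case (a) says that Shannon's bound on the key length, counted in real numbers, holds even against efficient attackers. It is tight for one ciphertext, since one can add $n$ uniform reals from $[0,2^\lambda]$ to the plaintext.

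### 4.3 Smooth Networks Always Leak

**Proposition 1.** *For every gated network with public weights and a binary key, there is one real input whose answer determines the entire keyed function.*

*Proof.* The keys define finitely many analytic functions. Two different analytic functions agree only on a set of measure zero, so almost every input separates all of them. ∎

For example, consider the functionality which tests whether its $n$-bit input equals a random key. One real query to any correct implementation determines that key, whereas $q$ binary queries find it with probability at most $(q+1)2^{-n}$. The perfect simulation of [13], and even statistical simulation, is therefore impossible in general.

## 5 A Pseudorandom Polynomial With a Small Circuit

### 5.1 Overview

We want a polynomial in $m$ variables, of degree less than $d$ in each, whose table of values on the grid $\{0,\dots,d-1\}^m$ looks random. This table determines the polynomial, so nothing else can leak. Interpolating a PRF directly costs $d^m$ operations. Interpolating each matrix in (2) is cheap, but gives degree up to $\ell(d-1)$, and the excess coefficients may reveal the key.

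Our solution is to interpolate on only about a $1/\ell$ fraction of the nodes at a time. The resulting term has low degree, is pseudorandom on its own nodes, and can be made zero on all later nodes. On earlier nodes it takes uncontrolled values which depend on the key. We drown these in the terms responsible for those nodes, which we make much larger. The groups of nodes grow geometrically, so there are few of them.

### 5.2 The Construction

Let $m\le2\log\log\lambda$ and $d=\lambda$. We use the PRF with parameter $\kappa=\lceil\lambda^{1/m}\rceil$. Since $\kappa\ge m\lceil\log d\rceil$, a grid point can be written in binary and padded with zeroes to form a PRF input.

**Blocks and boxes.** Put $D_0=0$ and

$$D_j=\min\{d,\;D_{j-1}+1+\lfloor D_{j-1}/\ell\rfloor\},$$

and let $t$ be the first index with $D_t=d$. Until the last step the sequence grows by a factor of at least $1+1/\ell$, so $t\le2+\ell\log d$. The *blocks* $S_j=\{D_{j-1},\dots,D_j-1\}$ satisfy

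$$\ell\,(|S_j|-1)\le D_{j-1}.\tag{4}$$

They partition the grid into *boxes* $S_{b_1}\times\dots\times S_{b_m}$, indexed by $b\in\{1,\dots,t\}^m$. Write $|b|=\sum_ib_i$.

**Interpolated programs.** For $s\in S_j$, let $\Lambda_s$ be the polynomial of degree $|S_j|-1$ which is 1 at $s$ and 0 on the rest of $S_j$. Fix a box $b$ and a PRF key $k$. If a step of (2) reads a bit of the $i$-th coordinate, let $A(s)$ be its matrix when this coordinate equals $s$, and replace that matrix by

$$\sum_{s\in S_{b_i}}\Lambda_s(y_i)A(s).$$

Steps which read padding are unchanged. Call the resulting polynomial $X_{b,k}(y_1,\dots,y_m)$. It agrees with $F_k$ on the box $b$.

**Selectors.** Let $E_j$ be the polynomial of degree less than $d-D_{j-1}$ which is 1 on $S_j$ and 0 on $\{D_j,\dots,d-1\}$.

**The sum.** Put $\Gamma=d^{d(\ell+m)}$, $g=\lceil\log\Gamma\rceil+\lambda$ and $J_b=g(mt+1-|b|)$. With independent PRF keys $k_{b,j}$, define

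$$P_b=\prod_{i=1}^mE_{b_i}(y_i)\sum_{j=0}^{J_b-1}2^jX_{b,k_{b,j}},\qquad P^{(m)}=\sum_bP_b.$$

**Lemma 1.** *Each $P_b$ has the following properties:*

1. *Its degree in each variable is less than $d$.*
2. *It is integer valued on the grid, and equals $\sum_j2^jF_{k_{b,j}}$ on the box $b$.*
3. *It vanishes on a box $b'$ unless $b'_i\le b_i$ for all $i$.*
4. *It is bounded in magnitude by $2^{J_b}\Gamma$ on the real cube $[0,d-1]^m$.*

*Proof.* The degree in $y_i$ is at most $(d-D_{b_i-1}-1)+\ell(|S_{b_i}|-1)$, which is less than $d$ by (4).

By Newton's forward difference formula, a polynomial of degree less than $r$ with integer values at $r$ consecutive integers is integer valued at all integers. This applies to every $E_j$ and to every interpolated matrix entry. The rest of claims 2 and 3 follows from the definition of $E_j$.

On $[0,d-1]$, a Lagrange basis polynomial for any subset of $\{0,\dots,d-1\}$ has magnitude at most $d^{d-1}$. Thus $|E_j|\le d^d$, and each interpolated matrix has $\ell_1$ operator norm at most $d^d$. Multiplying these bounds gives claim 4. ∎

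**Size.** Let $a$ be a constant with $\ell\le\kappa^a$. The number of boxes is

$$t^m\le(3\kappa^a\log\lambda)^m\le\lambda^a(3\cdot2^a\log\lambda)^m\le\lambda^{a+1}.$$

Each $J_b$, and the cost of each $X_{b,k}$, is also bounded by a fixed polynomial. Hence $P^{(m)}$ has an arithmetic circuit, in its variables and key bits, of size $\lambda^{O(1)}$ with an exponent independent of $m$.

### 5.3 Security Proof

**Theorem 2 (Absorption).** *Fix a constant $m$. Let $\Delta$ be an efficiently sampled polynomial, independent of the keys, with 0/1 coefficients and degree less than $d$ in each variable. Under Assumption 1, the complete tables of $P^{(m)}$ and $P^{(m)}+\Delta$ are indistinguishable to polynomial size Boolean circuits. Under Assumption 2 they are indistinguishable to exact attackers.*

*Proof.* Let $R_b$ be a table which is zero outside the box $b$, and whose entries in this box are independent uniform integers in $[0,2^{J_b})$. We replace the tables of the $P_b$ by the $R_b$ one at a time, in order of nondecreasing $|b|$.

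Consider the turn of $b$. By Lemma 1, any nonzero entry of $P_b$ outside its own box lies in a box $b'$ with $|b'|<|b|$. The sum already contains $R_{b'}$, and $J_{b'}\ge J_b+g$. Given all the keys, this entry shifts an independent uniform integer in $[0,2^{J_{b'}})$ by an integer of magnitude at most

$$2^{J_b}\Gamma\le2^{J_{b'}-\lambda}.$$

Deleting all such entries therefore changes the distribution by at most $d^m2^{-\lambda}$.

After this deletion, the keys $k_{b,j}$ appear only through the values of $F_{k_{b,j}}$ on the box $b$. Replacing these $J_b$ functions by random functions gives exactly $R_b$. Since $m$ is constant, the rest of the table can be generated in time $\mathrm{poly}(\lambda)=\mathrm{poly}(\kappa)$. The replacement is thus undetectable by the security of $F$.

There are polynomially many steps, so the table of $P^{(m)}$ is indistinguishable from $R=\sum_bR_b$. Consequently, that of $P^{(m)}+\Delta$ is indistinguishable from $R+\Delta$. Finally, $\Delta$ takes integer values of magnitude at most $d^{dm}\le\Gamma$ on the grid, and every $J_b\ge g$. Hence $R+\Delta$ is within statistical distance $d^m2^{-\lambda}$ of $R$. ∎

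## 6 From Polynomials to Real Noise

We now use half of the variables to address the powers of one real input $y$, and the other half to address binary digits. Let $\mu=\mu(\lambda)\le\log\log\lambda$ be any efficiently computable integer function which tends to infinity. With independent keys, define

$$N(y)=\sum_{h=1}^{\mu}P^{(2h)}\big(y,y^d,\dots,y^{d^{h-1}},\;2^{-1},2^{-d},\dots,2^{-d^{h-1}}\big).$$

In the $h$-th summand, the monomials become exactly the terms $y^i2^{-j}$ with $0\le i,j<d^h$. Each attacker will be defeated by one summand with a constant index.

**Lemma 2 (Implementation).** *$N(y)$ has a polynomial size arithmetic circuit in $y$ and the key bits. The number $N(0)$ has magnitude $2^{\mathrm{poly}(\lambda)}$, and is computed from the key by a polynomial size ReLU network with public rational weights of length $\lambda^{\mu+O(1)}$. It can also be approximated to $L$ binary places in time $\mathrm{poly}(\lambda,L)$.*

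*Proof.* The arithmetic circuit uses the size bound of section 5.2 and repeated squaring.

For $y=0$, all the arguments are public constants in $[0,1]$. The values of $\Lambda_s$ and $E_j$ at these constants are rationals of the stated length, and we use them as weights. The network computes the bits of the matrices $A(s)$ from the key, and then applies the interpolated matrices one after the other. This needs only additions, multiplications by weights, and multiplications by bits. The last are done by (1), since the proof of Lemma 1 bounds all the signals by $2^{\mathrm{poly}(\lambda)}$.

Each of the polynomially many operations amplifies errors by at most $2^{\mathrm{poly}(\lambda)}$. Fixed point arithmetic with $L+\mathrm{poly}(\lambda)$ places therefore gives the approximation. ∎

Theorem 2 will supply only finitely many random digits. The next lemma shows that an exact attacker cannot look past them.

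**Lemma 3.** *Consider a circuit as in Definition 4, with $S$ gates and $r$ independent uniform inputs in $[0,2)$. Rounding all the inputs down to multiples of $2^{1-L}$ changes its acceptance probability by at most $r2^{S^2-L}$.*

*Proof.* Round one input at a time, and fix the others. We claim that after $j$ gates, finitely many points cut the line into intervals on each of which every wire is a quotient of polynomials of degree at most $2^j$, with a nonvanishing denominator. Each gate at most doubles the degrees. For a division or a test, we also cut each interval at the roots of the relevant numerator, unless it is identically zero. This splits the interval into at most $2^j+1$ parts.

At the end there are at most $\prod_{j<S}2^{j+1}\le2^{S^2}$ intervals, and the output is constant on each. Rounding matters only if the input lies in one of the at most $2^{S^2}$ rounding cells which contain a cut point. There are $2^L$ equally likely cells. ∎

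**Theorem 3 (Real Noise).** *Let $Q\ge1$ be polynomial, and let $U(y)=\sum_{i<Q}u_iy^i$ have independent uniform coefficients in $[0,2)$. Under Assumption 2, no exact attacker distinguishes polynomially many independent oracles $N$ from independent oracles $N+U$. Under Assumption 1, the same holds for digit attackers who query only $y=0$.*

*Proof.* Fix an attacker. For fixed keys, its whole experiment with the oracles $N+U$ is a circuit of some polynomial size $S$ in the coefficients $u_i$. Put $L=S^2+\lambda$. By Lemma 3, at negligible cost we may take

$$u_i=\sum_{j<L}\delta_{ij}2^{-j}$$

with uniform bits $\delta_{ij}$. Choose a constant $h$ with $d^h\ge\max(Q,L)$. For large $\lambda$ we have $h\le\mu$. Adding $U$ to $N$ is now the same as adding to $P^{(2h)}$ the polynomial $\Delta$ with coefficients $\delta_{ij}$.

We apply Theorem 2 to one oracle at a time. Given a table, the reduction interpolates it and chooses the keys of the other summands. It answers queries by evaluating the interpolant and the circuits of those summands. The table has polynomial size, so this is an exact attacker, which proves the first claim.

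For a digit attacker of precision $T$, where we may assume $T\le S$, the reduction has to be Boolean. It uses Lemma 2 to approximate each answer to within $2^{-T-\lambda}$. This determines the required digits unless the approximation is within $2^{-T-\lambda}$ of a multiple of $2^{-T}$. When $U$ is present, the random $u_0$ gives this event probability $O(2^{-\lambda})$. The event is efficiently checkable, so by Theorem 2 it is also negligible when $U$ is absent. ∎

The last paragraph also shows that, for any polynomial $T$, a polynomial size Boolean circuit computes $\lfloor2^TN(0)\rfloor$ from a random key with negligible error.

## 7 Encrypting Real Numbers

Let $\gamma$ be a positive, polynomially bounded integer with $|N(0)|\le2^\gamma$ for all keys, and put $M=2^{\gamma+\lambda+1}$. A *seed* $w$ consists of a key for $N$ and a uniform integer $a\in[0,M/2)$, so it has polynomially many bits. Define

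$$G(w)=\frac{2a+N(0)}{M}.$$

**Theorem 4 (Pseudorandom Reals).** *$G$ is computed by a polynomial size ReLU network with public rational weights of length $\lambda^{\mu+O(1)}$. Its values on polynomially many independent seeds are indistinguishable from independent uniform reals in $[0,1]$. This holds for digit attackers under Assumption 1, and for exact attackers under Assumption 2.*

*Proof.* The network comes from Lemma 2. The first $T$ places of $G(w)$ are determined by $a$ and the first $T$ places of $N(0)$. For either kind of attacker, Theorem 3 with $Q=1$ therefore lets us replace $N(0)$ by $N(0)+u_0$. Now $2a+u_0$ is uniform on $[0,M)$, and shifting it by $N(0)$ changes its distribution by at most $2^{-\lambda}$. ∎

We combine $G$ with any perfectly correct digital encryption scheme $(\mathrm{Enc},\mathrm{Dec})$.

> **Algorithm 1: Encryption of a real vector $x$**
>
> *Encryption.* Read fresh seeds $w_1,\dots,w_n$ from the coins. Output $\mathrm{Enc}(w_1,\dots,w_n)$ and the reals $c_i=x_i+M\,G(w_i)$.
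>
> *Decryption.* Recover the seeds with $\mathrm{Dec}$, and output the reals $c_i-M\,G(w_i)$.

**Theorem 5 (Analog Encryption).** *Both parts of Algorithm 1 are polynomial size ReLU networks with public rational weights of length $\lambda^{\mu+O(1)}$, and decryption is exact for every real vector. Under Assumption 1 (respectively, Assumption 2), the scheme is CPA secure on $[0,1]^n$ against digit (respectively, exact) attackers, provided that the digital scheme is CPA secure against them. This holds for both secret key and public key schemes.*

*Proof.* The digital scheme sees only binary values, so the networks evaluate it exactly and the pads cancel.

For security, first replace each digital ciphertext by an encryption of zeroes. The reduction computes the pads from the seeds. In the digit case it uses the remark after Theorem 3, and the fact that the plaintexts are multiples of $2^{-T}$. The seeds now appear only through $G$, so Theorem 4 replaces the pads by uniform reals in $[0,M]$. Changing $x_i$ within $[0,1]$ then changes the distribution of $c_i$ by at most $1/M$. ∎

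In the secret key case the digital scheme can be built from $F$, so no further assumption is needed. Since $\mu$ may grow arbitrarily slowly, Theorems 1 and 5 give a sharp threshold under Assumption 1. Weights of length $\lambda^{O(1)}$ never suffice, and weights of length $\lambda^{\omega(1)}$ do.

## 8 Securing Smooth Gated Networks

We return to the problem of [13]. Let $\mathcal B_k$ be a keyed functionality on $\{0,1\}^n$ with a polynomial size Boolean circuit. It need not be a branching program.

Our transformation has three parts. It packs the input into one real number $y$, so that all the leakage is a function of one variable. It evaluates $\mathcal B_k$ as a polynomial in $y$. Finally, it adds a large multiple of $N(y)$ which vanishes when $y$ encodes a binary input.

### 8.1 Packing the Input

Let $C_0(y)=y$ and $C_{j+1}=2C_j^2-1$, so that $C_j(\cos\theta)=\cos(2^j\theta)$. We call the $2^n$ roots of $C_n$ the *nodes*.

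**Lemma 4.** *The nodes are at least $4^{1-n}$ apart, and can be labeled as $\nu_p$ for $p\in\{0,1\}^n$ so that both maps $p\mapsto\nu_p$ and $\nu_p\mapsto p$ have arithmetic circuits of size $\mathrm{poly}(n)$ with constants in $[-2,2]$.*

*Proof.* Consecutive nodes differ by at least $2\sin(\pi/2^n)\sin(\pi/2^{n+1})\ge4^{1-n}$. Put

$$\theta_j(p_1,\dots,p_j)=\frac{\pi}{2^{j+1}}\Big(1+4\sum_{i\le j}2^{i-1}p_i\Big),\qquad\nu_p=\cos\theta_n(p).$$

We have $2^j\theta_j\equiv\pi/2\pmod{2\pi}$, so $\nu_p$ is a node. For different $p$, the integers in parentheses are neither equal nor opposite modulo $2^{n+2}$, so the $\nu_p$ are distinct.

The complex number $\exp(\mathrm i\theta_j)$ is a constant times a product of factors $1+p_i(\omega_i-1)$ with $|\omega_i|=1$. This gives circuits for $\cos\theta_j$ and $\sin\theta_j$.

To decode, suppose that $p_1,\dots,p_{j-1}$ are known, and put $\varphi=\theta_j(p_1,\dots,p_{j-1},0)$. Then

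$$C_{n-j}(\nu_p)=\cos\theta_j=(1-2p_j)\cos\varphi,\qquad 1=\sin(2^j\varphi)=2^j\sin\varphi\prod_{i=0}^{j-1}\cos(2^i\varphi).$$

Hence $1-2p_j=C_{n-j}(\nu_p)\cdot2^j\sin\varphi\prod_{i=1}^{j-1}C_i(\cos\varphi)$, which yields $p_j$ without division. ∎

### 8.2 The Secure Transformation and Its Correctness

We describe one output bit. The other bits are treated in the same way, with independent copies of $N$.

Let $e(x)$ be the encoding circuit of Lemma 4. Compose the decoding circuit with the circuit of $\mathcal B_k$, writing AND as $ab$ and NOT as $1-a$. This gives a polynomial $\Phi_k(y)$ with $\Phi_k(\nu_p)=\mathcal B_k(p)$.

Let $s\ge\lambda$ be a polynomial bound on the size of this circuit, and put $K=2^s$. By induction on the gates, $\Phi_k$ has degree at most $K$, and the magnitudes of its coefficients sum to at most $2^K$. Define

$$Z(y)=C_n(y)(1+y^2)^K,\qquad\mathcal D(x)=\Phi_k(y)+16^KZ(y)N(y),\quad\text{where }y=e(x).$$

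By repeated squaring, $\mathcal D$ is a polynomial size arithmetic circuit, and thus a gated network. It is deterministic, and its secret inputs are $k$ and the key of $N$. On a binary input $p$ we have $Z(\nu_p)=0$, so $\mathcal D(p)=\mathcal B_k(p)$ exactly.

### 8.3 Security Proof

The idea is to divide the answers by $Z$. Each value $\mathcal B_k(p)$ then becomes a pole at $\nu_p$, and all the remaining information about the key becomes a pair of poles at $\pm\mathrm i$. A pole which is far from all the queries looks like a small polynomial, which the noise absorbs. The simulator needs $\mathcal B_k(p)$ only when a query comes close to $\nu_p$. Put $\rho=4^{-n}$.

> **Algorithm 2: The simulator**
>
> Choose a key for $N$ and start with an empty list. On a query $x$, compute $y=e(x)$ and proceed as follows.
>
> 1. If $y$ is a node $\nu_p$, ask for $\mathcal B_k(p)$ and return it.
> 2. If $|y-\nu_p|<\rho$ for an unmarked $p$, mark $p$, ask for $\mathcal B_k(p)$, and store the polynomial $\Pi_p(v)=\prod_i(v-y_i)/(\nu_p-y_i)$, where $y_i$ ranges over the current list.
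> 3. Append $y$ to the list if it is not already there.
> 4. Return
> $$Z(y)\Big(\sum_{p\text{ marked}}\frac{\mathcal B_k(p)\,\Pi_p(y)}{Z'(\nu_p)(y-\nu_p)}+16^KN(y)\Big).$$

At most one node is within $\rho$ of $y$, and binary search over the sorted nodes finds it. The simulator thus uses polynomially many exact operations, and at most one binary query per real query. It answers a repeated $y$ consistently, since each new $\Pi_p$ vanishes on the earlier list.

**Theorem 6 (Simulation).** *Under Assumption 2, for every key $k$, no exact attacker distinguishes the gated network $\mathcal D$, with a random key for $N$, from Algorithm 2.*

We first isolate the statistical step.

**Lemma 5.** *Let $U$ be as in Theorem 3. An attacker adaptively chooses distinct reals $y_1,\dots,y_Q$. It receives $U(y_j)+o_j$ in one experiment and $U(y_j)+o'_j$ in the other, where $o_j,o'_j$ are measurable functions of $y_1,\dots,y_j$. Suppose that for every sequence of queries, some polynomial of degree less than $Q$, with coefficients of magnitude at most $\varepsilon$, takes the value $o_j-o'_j$ at each $y_j$. Then the two views have statistical distance at most $Q\varepsilon$. With $r$ independent polynomials queried at the same points, the bound is $rQ\varepsilon$.*

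*Proof.* We may assume that the attacker is deterministic. Divide successively:

$$U=c_1+(y-y_1)U_1,\qquad U_1=c_2+(y-y_2)U_2,\qquad\dots$$

Once $c_1,\dots,c_{j-1}$ are fixed, so is $y_j$, and the $j$-th division is a linear change of variables with determinant $\pm1$. By Fubini's theorem, the map $u\mapsto c$ is a volume preserving bijection of $\mathbb R^Q$.

The $j$-th answer is $c_j\prod_{i<j}(y_j-y_i)$ plus a function of $c_1,\dots,c_{j-1}$. The map from $u$ to the answers is therefore a bijection, and it carries Lebesgue measure to the density $\prod_{i<j}|y_j-y_i|^{-1}$. The queries are functions of the answers, so this density is the same in both experiments.

It follows that the bijection $u\mapsto u'$ which matches equal views in the two experiments preserves volume. By the uniqueness of interpolation, it moves each coordinate by at most $\varepsilon$. It thus maps all but a $Q\varepsilon$ fraction of the cube $[0,2)^Q$ into that cube. For $r$ polynomials the same argument applies in dimension $rQ$. ∎

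*Proof of Theorem 6.* Let $Q$ bound the number of queries. With $k$ hardwired, both experiments are exact attackers with oracle access to $N$. By Theorem 3 we may replace $N$ by $N+U$ in both. We then fix the keys of $N$ and compare them statistically.

Queries at nodes have the same answers in both experiments, and repeated values of $y$ reveal nothing new. After adding dummy queries, we may assume that the final list $y_1,\dots,y_Q$ has exactly $Q$ entries. Dividing the answer at $y_j$ by $16^KZ(y_j)$ puts us in the setting of Lemma 5, and it remains to bound $\varepsilon$.

*The poles.* The rational function $\Phi_k/Z$ vanishes at infinity. Its possible poles are simple poles at the nodes, and poles at $\pm\mathrm i$. By the residue theorem, every real $y$ which is not a node satisfies

$$\frac{\Phi_k(y)}{Z(y)}=\int\frac{d\tau(\zeta)}{y-\zeta}.\tag{5}$$

Here the complex measure $\tau$ has mass $\mathcal B_k(p)/Z'(\nu_p)$ at each $\nu_p$, and equals $\Phi_k(\zeta)\,d\zeta/(2\pi\mathrm iZ(\zeta))$ on the two circles of radius $1/2$ around $\pm\mathrm i$.

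Since $|Z'(\nu_p)|\ge|C_n'(\nu_p)|\ge2^n$, the nodes contribute total variation at most 1. On the circles we have $|\Phi_k|\le4^K$ and $|1+\zeta^2|\ge1/2$. We also have $|C_n|\ge1/2$ there, because $C_n$ has leading coefficient $2^{2^n-1}$ and $2^n$ real roots. The total variation of $\tau$ is therefore at most $2^{3K+2}$.

*Replacing a pole by a polynomial.* Let $\zeta$ be a node or a point on the circles. Let $y_1,\dots,y_q$ be the longest initial part of the list whose entries are all at distance at least $\rho$ from $\zeta$. On the circles, $q=Q$. Define

$$\Pi_\zeta(y)=\prod_{i\le q}\frac{y-y_i}{\zeta-y_i}=\prod_{i\le q}\Big(1+\frac{y-\zeta}{\zeta-y_i}\Big),\qquad I_\zeta(y)=\frac{1-\Pi_\zeta(y)}{y-\zeta}.$$

Then $I_\zeta$ is a polynomial of degree less than $Q$. Expanding the second product and using $|\zeta|\le2$ bounds its coefficients by $(1+3/\rho)^Q\le(4/\rho)^Q$. This bound holds however large the queries are, and however close they are to each other. By definition,

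$$\frac1{y-\zeta}=I_\zeta(y)+\frac{\Pi_\zeta(y)}{y-\zeta}.$$

Substitute this into (5) at $y=y_j$. The second term vanishes unless $\zeta$ is a node which is marked by the time $y_j$ is answered. For such a node, it gives exactly the corresponding term in step 4 of Algorithm 2. Hence

$$o_j-o'_j=16^{-K}\int I_\zeta(y_j)\,d\tau(\zeta)\qquad(j=1,\dots,Q).$$

The right side is the value at $y_j$ of a single polynomial of degree less than $Q$, and we may take its real part. Its coefficients have magnitude at most

$$\varepsilon=2^{2-K}(4/\rho)^Q=2^{\,2-K+(2n+2)Q}.$$

This is negligible, since $K\ge2^\lambda$ while $n$ and $Q$ are polynomial. Lemma 5, with $r$ equal to the number of output bits, completes the proof. ∎

## 9 Conclusion

We showed that, under a standard assumption, a ReLU network with polynomially many neurons can encrypt real data with exact decryption, and that it needs superpolynomially long weights in order to do so. Under the exact version of the assumption, the same tool secures smooth gated networks against arbitrary real queries.

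Unlike the transformation of [13], our constructions are not practical. Their polynomial overhead is large, and the gated network can output doubly exponentially large values on nonbinary inputs. It remains open whether one-way functions suffice for these results, and whether Theorem 6 extends to smooth networks without exact multiplication, such as those built only from tanh units.
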